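\documentclass[11pt, a4paper]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{hyp}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\convD}{\stackrel{d}{\longrightarrow}}
\newcommand{\convP}{\stackrel{p}{\longrightarrow}}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\bC}{\widehat{\beta}_C}
\newcommand{\bE}{\widehat{\beta}_E}
\newcommand{\bM}{\widehat{\beta}_{MSE}}
\newcommand{\covh}{\widehat{\cov}(\bC,\bE)}

\title{A Short Proof of the Minimax-Regret Property\\ of Empirical MSE Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
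\maketitle

\begin{abstract}
We revisit the estimator that averages a consistent and an efficient estimator of a scalar, with weights minimizing an estimated mean-squared error (MSE). De Chaisemartin and D'Haultf\oe uille (2020) find that its largest asymptotic MSE gain over the consistent estimator exceeds its largest loss. Their argument relies on simulations to optimize a Gaussian integral over the real line. We prove their theorem in full, without numerical computation. In units of the difference between the two asymptotic variances, completing a square shows that the loss is at most $27/60$, and the third absolute moment of the normal distribution shows that the largest gain exceeds $28/60$.
\end{abstract}

\section{Introduction}

We study a researcher who has two estimators of a real parameter $\beta_0$. One of them, $\bC$, is consistent. The other, $\bE$, is more precise, but it is consistent only under an additional restriction. For instance, $\bC$ may be a 2SLS estimator and $\bE$ the OLS estimator, the restriction being that the regressor is exogenous.

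\medskip
In this setting, \cite{dcdh2020}, henceforth CD, recommend the weighted average $\bM$ that minimizes an estimate of the mean-squared error (MSE). Their main result, Theorem 2.2, gives its limit distribution when the bias of $\bE$ is fixed, zero, or of order $n^{-1/2}$. In the last case, it states that the most one can gain by replacing $\bC$ with $\bM$ exceeds the most one can lose. CD reduce this claim to a comparison of the global extrema of a function defined by Gaussian integrals, and they evaluate these extrema by simulation. To certify that step, one would have to control the integration error, the gaps between the points evaluated, and the tails.

\medskip
We show that neither extremum needs to be located or evaluated. After one integration by parts, the loss is the expectation of a concave quadratic in a single random variable, so the maximum of that quadratic bounds the loss for all biases at once. For the gain, it is enough to look at zero bias, where a pointwise inequality bounds the risk by a normal moment. This second bound also settles the zero-bias part of the theorem, for which CD use a separate computation.

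\medskip
The framework of the proof is borrowed from earlier work. The limit problem is that of estimating the mean of $X\sim\mathcal N(g,1)$ by $X^3/(1+X^2)$, a rule that goes back to \cite{thompson1968} and is studied by \cite{magnus2002} and \cite{deluca2021}. The decomposition into independent normal components that leads to it is used by CD, and by \cite{armstrong2024} for a general covariance matrix. The integration by parts is the unbiased risk formula of \cite{stein1981}. Bounding its integrand pointwise is a standard technique in shrinkage estimation, and \cite{rosenman2020} use the formula to combine biased and unbiased estimators of a vector. In the scalar case, \cite{oberst2023} bound the worst-case MSE of $\bM$ by an explicit multiple of that of the unbiased estimator, and compare best and worst cases by simulation.

\medskip
Our contribution is the pair of bounds in Lemma \ref{lem:risk}, which are elementary and yet tight enough to separate the gain from the loss. We are not aware of an earlier proof of CD's theorem that avoids numerical computation.

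\medskip
Section 2 states the theorem. Section 3 notes that the argument does not require $\bE$ to be efficient. All proofs are in Section 4.

\section{Set up and main result}

Let $n$ denote the sample size and $\beta_E$ the quantity that $\bE$ estimates. We are given estimators $\Vh(\bC)$, $\Vh(\bE)$ and $\covh$ of the two variances and of the covariance, and we let $\Vh(\bE-\bC)=\Vh(\bE)+\Vh(\bC)-2\covh$. We work under CD's conditions.\footnote{Their Assumption 1 prints $\sigma^2_C<\sigma^2_E$. This is a typographical error: their text and proofs use $\sigma^2_E<\sigma^2_C$, and under the printed inequality the covariance matrix would have a negative determinant.}

\begin{hyp}\label{hyp:setup} (Set-up)
\begin{enumerate}
\item For some $\sigma^2_E<\sigma^2_C$,
$$\sqrt{n}\begin{pmatrix}\bC-\beta_0\\ \bE-\beta_E\end{pmatrix}\convD
\mathcal N\left(0,\begin{pmatrix}\sigma^2_C&\sigma^2_E\\ \sigma^2_E&\sigma^2_E\end{pmatrix}\right).$$
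\item $n\big(\Vh(\bC),\,\Vh(\bE),\,\covh\big)\convP(\sigma^2_C,\sigma^2_E,\sigma^2_E)$.
\end{enumerate}
\end{hyp}

\begin{definition} (The estimator)
Let $\bM=\bC+\widehat p\,(\bE-\bC)$, where $\widehat p$ minimizes over $p\in\R$ the estimated MSE
$$p^2(\bE-\bC)^2+p^2\Vh(\bE)+(1-p)^2\Vh(\bC)+2p(1-p)\covh.$$
\end{definition}
With probability tending to one, $\Vh(\bE-\bC)>0$. The criterion is then a strictly convex quadratic, and
\begin{equation}\label{eq:p}
\widehat p=\frac{\Vh(\bC)-\covh}{(\bE-\bC)^2+\Vh(\bE-\bC)}.
\end{equation}
The value given to $\widehat p$ outside this event has no effect on limit distributions.

\begin{thm}\label{thm:main} (CD, Theorem 2.2)
Under Assumption \ref{hyp:setup}:
\begin{enumerate}
\item If $\beta_0$ and $\beta_E$ are fixed and distinct, $\sqrt n(\bM-\beta_0)\convD\mathcal N(0,\sigma^2_C)$.
\item If $\beta_E=\beta_0$, $\sqrt n(\bM-\beta_0)\convD U_0$, with $E(U_0)=0$ and $\sigma^2_E<V(U_0)<\sigma^2_C$.
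\item If $\beta_E=\beta_0+h/\sqrt n$ with $h\in\R$, $\sqrt n(\bM-\beta_0)\convD U_h$, and these limits satisfy
\begin{equation}\label{eq:regret}
\max_{h\in\R}\left[E(U_h^2)-\sigma^2_C\right]<\max_{h\in\R}\left[\sigma^2_C-E(U_h^2)\right].
\end{equation}
\end{enumerate}
\end{thm}

By Points 1 and 2, averaging costs nothing asymptotically under a fixed bias, and it helps when there is no bias. Point 3 is the minimax-regret property. Our proof shows that both maxima in \eqref{eq:regret} are attained, that the left one is at most $\frac{9}{20}(\sigma^2_C-\sigma^2_E)$, and that the right one exceeds $\frac{7}{15}(\sigma^2_C-\sigma^2_E)$. These constants are not sharp: CD's simulations give about $0.25$ and $0.53$.

\section{Extension}

In Assumption \ref{hyp:setup}, the asymptotic covariance equals $\sigma^2_E$ because $\bE$ is efficient. In the OLS and 2SLS example, heteroskedasticity may break this equality. The minimax-regret property does not depend on it.

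\begin{prop}\label{prop:cov}
In both parts of Assumption \ref{hyp:setup}, replace the asymptotic covariance by any $\sigma_{CE}\neq\sigma^2_C$, and drop the requirement $\sigma^2_E<\sigma^2_C$. Then Point 3 of Theorem \ref{thm:main} still holds.
\end{prop}

We do not revisit CD's own extensions, which concern pre-test estimators and unequal rates of convergence.

\section{Proofs}

Throughout, $Z\sim\mathcal N(0,1)$,
$$f(x)=\frac{x}{1+x^2},\qquad R(g)=E\left[\big(Z-f(g+Z)\big)^2\right].$$

\begin{lemma}\label{lem:risk}
(i) $R(g)-1\leq 9/20$ for all $g\in\R$. (ii) $0<R(0)<8/15$. (iii) $R$ attains its maximum and its minimum on $\R$.
\end{lemma}

\textbf{Proof:} (i) As $f$ and $f'$ are bounded, integration by parts against the normal density gives $E[Zf(g+Z)]=E[f'(g+Z)]$. Expanding the square in $R(g)$, we get
\begin{equation}\label{eq:stein}
R(g)-1=E[k(g+Z)],\qquad\text{where } k=f^2-2f'.
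\end{equation}
With $t=1/(1+x^2)$, we have $f(x)^2=t-t^2$ and $f'(x)=2t^2-t$. Hence,
$$k(x)=3t-5t^2=\frac{9}{20}-5\left(t-\frac{3}{10}\right)^2\leq\frac{9}{20}.$$

(ii) For all $x\geq0$,
$$(1+x^2)^2-3x^3=1+x^2(x-1)(x-2)\geq0.$$
This is clear if $x\geq2$, and otherwise it follows from $x^2\leq4$ and $(x-1)(x-2)\geq-1/4$. Since $Z-f(Z)=Z^3/(1+Z^2)$, we obtain
$$0<R(0)=E\left[\frac{Z^6}{(1+Z^2)^2}\right]\leq\frac13E\left(|Z|^3\right)=\frac13\sqrt{\frac8\pi}<\frac{8}{15},$$
where the last inequality is $\pi>25/8$.

\medskip
(iii) The function $k$ is continuous and integrable, and it vanishes at infinity. By \eqref{eq:stein} and dominated convergence, $R-1$ is also continuous and vanishes at infinity, so it suffices to show that it takes both signs. It is negative at $0$ by (ii). It is positive somewhere because, by Fubini's theorem and $\int_\R f'=0$, we have $\int_\R(R-1)=\int_\R k=\int_\R f^2>0$. \hfill$\square$

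\subsection{Proof of Theorem \ref{thm:main}}

Let $s=(\sigma^2_C-\sigma^2_E)^{1/2}>0$ and
$$D_n=\sqrt n(\bE-\bC),\qquad a_n=n\big[\Vh(\bC)-\covh\big],\qquad b_n=n\Vh(\bE-\bC).$$
By Assumption \ref{hyp:setup}, $a_n\convP s^2$ and $b_n\convP s^2$. By \eqref{eq:p}, with probability tending to one,
\begin{equation}\label{eq:decomp}
\sqrt n(\bM-\beta_0)=\sqrt n(\bC-\beta_0)+\frac{a_nD_n}{D_n^2+b_n}.
\end{equation}

\subsubsection*{Proof of Point 1}

Here $|D_n|\convP\infty$. When $b_n>0$, the last term of \eqref{eq:decomp} is at most $|a_n|/|D_n|$ in absolute value. It is therefore $o_P(1)$, and Slutsky's lemma gives the result.

\subsubsection*{Proof of Points 2 and 3}

Let $\beta_E=\beta_0+h/\sqrt n$, Point 2 being the case $h=0$, and let $g=h/s$. The normal limit in Assumption \ref{hyp:setup} has the distribution of $(Y-sZ,\,Y)$, where $Y\sim\mathcal N(0,\sigma^2_E)$ is independent of $Z$. Thus,
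$$\big(\sqrt n(\bC-\beta_0),\,D_n,\,a_n,\,b_n\big)\convD\big(Y-sZ,\,s(g+Z),\,s^2,\,s^2\big).$$
Applying the continuous mapping theorem to \eqref{eq:decomp} gives
\begin{equation}\label{eq:limit}
\sqrt n(\bM-\beta_0)\convD U_h=Y-s\big[Z-f(g+Z)\big].
\end{equation}
As $Y$ is centered and independent of $Z$,
\begin{equation}\label{eq:mse}
E(U_h^2)=\sigma^2_E+s^2R(g)=\sigma^2_C+s^2\big[R(g)-1\big].
\end{equation}
Since $f$ is odd, $E(U_0)=0$. Point 2 then follows from \eqref{eq:mse} and $0<R(0)<1$. Finally, by \eqref{eq:mse} and Lemma \ref{lem:risk}, both maxima in \eqref{eq:regret} exist, and
$$\max_{h\in\R}\left[E(U_h^2)-\sigma^2_C\right]\leq\frac{27}{60}s^2<\frac{28}{60}s^2<\sigma^2_C-E(U_0^2)\leq\max_{h\in\R}\left[\sigma^2_C-E(U_h^2)\right].$$
This proves Point 3. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:cov}}

Let $(G_C,G_E)$ denote the normal limit of $\sqrt n(\bC-\beta_0,\bE-\beta_E)$, and let $v$ be the standard deviation of $G_E-G_C$. We have $v>0$, because $\cov(G_C,G_C-G_E)=\sigma^2_C-\sigma_{CE}\neq0$. Redefine
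$$Z=\frac{G_E-G_C}{v},\qquad s=\frac{\sigma^2_C-\sigma_{CE}}{v},\qquad Y=G_C+sZ,\qquad g=\frac hv.$$
Then $Y$ and $Z$ are jointly normal, centered and uncorrelated, hence independent, and $V(Y)=\sigma^2_C-s^2$. Moreover,
$$\big(\sqrt n(\bC-\beta_0),\,D_n,\,a_n,\,b_n\big)\convD\big(Y-sZ,\,v(g+Z),\,sv,\,v^2\big).$$
Hence, \eqref{eq:decomp} again yields \eqref{eq:limit}, and $E(U_h^2)=\sigma^2_C+s^2[R(g)-1]$ with $s^2>0$. Lemma \ref{lem:risk} gives \eqref{eq:regret} as above. \hfill$\square$

\end{document}
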